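# Can Diffusion Models Learn a Rule That No Receptive Field Sees?

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) bounded from below the error with which a diffusion model learns a hidden rule between two image patches. Their analysis concerns the score of a two-layer network that treats each patch separately, and it gives a constant for one linear neuron. We extend it to networks of any depth, width and activation, whose receptive fields may overlap. For the score, we prove a trade-off between rule-conforming error and excess denoising loss that is attained at every noise level. For continuous rules that no receptive field contains, bounded loss forces the error to diverge as the noise vanishes. Our main theorem concerns the generated images. If each receptive field has bounded total correlation, then every rule that independently shuffled patches satisfy rarely enough is violated with probability at least $\delta e^{-(1+\gamma)\Delta_+}$. Here $\Delta$ is the variational loss relative to a patchwise baseline, $\gamma>0$ is arbitrarily small, and $\delta$ is independent of the network, the patch dimension and the number of sampling steps. The exponent $1$ is optimal. The proof uses the hypergraph removal lemma, and the theorem in turn implies Roth's theorem.

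## 1. Introduction

Diffusion models (DMs) often draw every object in a scene well and still get the relations between objects wrong. Han et al. (2025) documented this for shadows, reflections and relative sizes. To explain it, they studied images with two patches $\zeta\mathbf u$ and $(1-\zeta)\mathbf v$, whose norms sum to one. The true score then satisfies a linear identity. They call the mean squared violation of this identity the *rule-conforming error*.

Their Theorem 4.4 bounds this error by a conditional variance, at stationary points of a patchwise two-layer polynomial network. The bound depends on the trained weights and is not quantified. Their Theorem 4.5 obtains a constant for a single linear neuron.

These results leave open how large the error is for expressive networks, and whether it survives when patches can see each other. They also leave open whether it reaches the samples. With overlapping receptive fields, a sampler can pass information across the whole image in a few steps, so it might repair a defective score over time.

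We address all three questions. Our **key contributions** are as follows.

*For the score*, Section 4 gives a sharp trade-off between rule error and loss for arbitrary receptive fields. In the original setting it also gives explicit constants for all weights and all widths, including ReLU networks.

*For the samples*, Section 5 shows that no number of sampling steps repairs the rule while the loss stays bounded. The rule may be nonlinear, and no smoothness of the data or network is needed.

*For mitigation*, Section 6 shows that the excess loss bounds the rule error from above once the receptive fields cover the rule.

## 2. Related Work

**Rule Learning in DMs.** The closest work is Han et al. (2025), whose data model and error measure we extend. Lu et al. (2025) attribute violations of rules such as parity to a local generation bias. Wang et al. (2026) study when during training rules are learned. Our main bounds do not depend on the training dynamics.

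**Local Score Networks.** The best local score is the score of a window marginal (Kamb and Ganguli, 2025; Gottwald et al., 2025). Gottwald et al. (2025), Xi (2026) and Su et al. (2026) give conditions under which local models sample accurately. Liu et al. (2026) control the cost of locality by conditional mutual information. On the negative side, Najafgholizadeh and Afsharchi (2026) prove defect densities of order $1/r$ for generators whose entire dependence radius is $r$. We restrict only one step of the sampler, so the output may depend on all of the randomness.

**Proof Techniques.** Section 4 uses covariance inequalities of Cramér–Rao and Hammersley–Chapman–Robbins type, as in the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Its contrast between discrete and continuous signals is familiar from Wu and Verdú (2011). Section 5 uses the removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan, in the form given by Tao (2006). Using removal to compare a singular measure with a product measure is the mechanism behind its arithmetic applications (Ruzsa and Szemerédi, 1978; Tao, 2007). We apply it to level sets of the training loss on the space of sampling trajectories.

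## 3. Inter-Feature Rules and Local Networks

**Definition 3.1 (Data with a sum rule).** Let $2\le K\le P$. An image $x_0=(x_0^{(1)},\dots,x_0^{(P)})\in(\mathbb R^d)^P$ has finite second moment and satisfies
$$x_0^{(p)}=\zeta_p\mathbf u_p\quad(p\le K),\qquad \zeta_1+\dots+\zeta_K=1,$$
for fixed unit vectors $\mathbf u_p$. The remaining patches are independent of $(\zeta_p)_{p\le K}$. The *two-patch model* is the case $K=2$ with $\zeta_1=\zeta\in[0,1]$ and $\operatorname{Var}\zeta>0$.

The two-patch model is the norm rule of Han et al. The noised image is $x_t=\alpha_tx_0+\beta_t\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is standard Gaussian and $\alpha_t,\beta_t>0$. We write $\alpha,\beta$ when $t$ is fixed, and $a_+=\max(a,0)$.

**Definition 3.2 (Local network).** Fix *windows* $S_p\subseteq[P]$ with $p\in S_p$. A network $s$ is *local* if each block $s^{(p)}(x_t)$ is a square-integrable function of $x_t^{S_p}=(x_t^{(j)})_{j\in S_p}$. It is *patchwise* if $S_p=\{p\}$ for all $p$.

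We use the standard denoising score matching (DSM) loss
$$L_t(s)=\mathbb E\|\beta s(x_t)+\boldsymbol\epsilon\|^2 .$$
Write $\Pi_p=\mathbb E[\,\cdot\mid x_t^{S_p}]$. Among local networks, the loss is minimized by $s_*^{(p)}=-\Pi_p\boldsymbol\epsilon^{(p)}/\beta$.

**Definition 3.3 (Rule-conforming error and excess loss).** Set
$$\psi=\sum_{p\le K}\big\langle s^{(p)}(x_t)+\beta^{-2}x_t^{(p)},\mathbf u_p\big\rangle,\qquad \mathcal E=\mathbb E\big(\psi-\alpha/\beta^2\big)^2,$$
$$D=\beta^2\sum_{p\le K}\mathbb E\big\langle s^{(p)}-s_*^{(p)},\mathbf u_p\big\rangle^2\ \le\ L_t(s)-L_t(s_*).$$

For $K=2$, $\mathcal E$ is exactly the error of Han et al. They scale the regression target differently in their loss. Except for Theorem 4.2(ii), our lower bounds make no assumption on how the network was trained, so they apply under either convention.

## 4. DMs' Failure at the Level of the Score

Let $\epsilon_p=\langle\boldsymbol\epsilon^{(p)},\mathbf u_p\rangle$ and $Z=\sum_{p\le K}\epsilon_p$. The following two numbers depend only on the data, the windows and the noise level:
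$$\Gamma=K-\sum_{p\le K}\mathbb E[\epsilon_p\,\Pi_pZ],\qquad B=\sum_{p\le K}\mathbb E(\Pi_pZ)^2 .$$
All proofs are in Appendix A.

**Theorem 4.1.** *Every local network satisfies*
$$\mathcal E\ \ge\ \frac{\big(\Gamma-\sqrt{BD}\big)_+^2}{K\beta^2}. \tag{1}$$

*(i) Let $P=K$, let $(\zeta_p)\sim\mathcal N\big(\mathbf 1/K,\ \tau(\mathrm{Id}-\mathbf 1\mathbf 1^\top/K)\big)$ with $\tau>0$, and let $S_p=\{p,\dots,p+k-1\}$ modulo $K$ with $1\le k<K$. For all $\alpha,\beta$ and all $D\in[0,\Gamma^2/B]$, some local network with excess loss $D$ attains equality in (1).*

*(ii) Suppose that $(\zeta_j)_{j\in S_p\cap[K]}$ has a Lebesgue density for every $p\le K$. As $\beta/\alpha\to0$, any family of local networks with $D=O(1)$ satisfies*
$$\mathcal E\ge (K-o(1))/\beta^2 ,$$
*and the minimizer $s_*$ satisfies $\beta^2\mathcal E\to K$.*

The condition $D=O(1)$ holds for any network whose loss is at most that of $s=0$. Part (ii) applies, for example, to amplitudes that are uniform on the simplex, even if each window omits only one rule patch.

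We now specialize to the original setting. The *mean-image network* $\bar s(x)=(\alpha\mathbb Ex_0-x)/\beta^2$ denoises every input to the average image, and it has $\mathcal E=0$. Let $D_0$ be its excess loss.

**Theorem 4.2.** *Consider patchwise networks in the two-patch model, and put $v=\alpha^2\operatorname{Var}(\zeta)/\beta^2$.*

*(i) Every network satisfies $\mathcal E\ge\beta^{-2}e^{-\alpha^2/\beta^2}\big(\sqrt{D_0}-\sqrt D\big)_+^2$.*

*(ii) Let $s^{(p)}=W_p\,\phi_p(x^{(p)};\vartheta)+A_px^{(p)}+b_p$, with arbitrary square-integrable features $\phi_p$ and unconstrained trainable $W_p,A_p,b_p$. At every stationary point of $L_t$ we have $D\le2$ and*
$$\mathcal E\ \ge\ \frac{e^{-\alpha^2/\beta^2}\,v^3}{2\beta^2(1+v)^2}.$$

*(iii) If distinct values of $\zeta$ are at least $g>0$ apart, then $s_*$ has $\mathcal E\le8\alpha^2\beta^{-4}e^{-\alpha^2g^2/(8\beta^2)}$.*

By (i), any improvement on the mean image forces a rule error, and the threshold $D_0$ is exact. The constant in (ii) is free of depth, width, activation and dimension. Part (iii) and Theorem 4.1(ii) separate discrete from continuous rules: at low noise, the error of $s_*$ vanishes for the former and diverges for the latter.

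For the network of Han et al.,
$$s^{(p)}(x)=-\beta^{-2}x^{(p)}+\sum_{r=1}^m\sigma\big(\langle\mathbf w_r^{(p)},x^{(p)}\rangle\big)\mathbf w_r^{(p)}, \tag{2}$$
we can drop every assumption on the loss.

**Theorem 4.3.** *Consider (2) in the two-patch model.*

*(i) If $\sigma$ is positively homogeneous of degree $\kappa>0$, then for all $d$ and all weights,*
$$\mathcal E\ \ge\ \frac{\alpha^2}{\beta^4}\cdot\frac{\kappa^2}{\kappa^2+4m+\alpha^2/\beta^2}.$$

*(ii) Let $\sigma$ be a polynomial. If $\sigma(0)=0$ or $\sigma$ is not even, then $\mathcal E\ge c>0$, where $c$ depends only on $m,\sigma,\alpha,\beta$ and the law of $\zeta$. For every other polynomial and all large $m$, some weights give $\mathcal E=0$.*

Part (i) covers the four activations that Han et al. tested numerically: linear, ReLU, quadratic and cubic. It extends their one-neuron bound on the total error to every width and every training iterate. Part (ii) determines exactly which polynomial activations admit a weight-independent bound at every width.

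## 5. DMs' Failure at the Level of Samples

### 5.1. Main Result

Now let $\mu$ be *any* law on $(\mathbb R^d)^P$. Let $\pi$ be the product of its patch marginals. This is the law of a *shuffled* image, whose patches come from independent images. The *total correlation* of a window $S$ is $\mathrm{KL}(\mu_S\|\pi_S)$, where the subscript denotes the marginal on $S$.

A rule is a measurable set $\mathcal C$ of admissible images. We regard it as fine-grained when $\pi(\mathcal C)$ is small.

The forward chain $X_0\sim\mu,\ X_1,\dots,X_N$ corrupts the patches independently, by arbitrary Markov kernels. Gaussian noise and independent masking are both allowed.

**Definition 5.1 (Local sampler and loss gap).** A *local sampler* first draws the patches of $\hat X_N$ independently from laws $q_{N+1,p}$. For $i=N,\dots,1$, it draws the patches of $\hat X_{i-1}$ conditionally independently from kernels $q_{i,p}(\cdot\mid\hat X_i^{S_p})$.

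The *baseline* is the patchwise sampler whose kernels $\rho_{i,p}$ exactly reverse each patch's own forward chain. Its output law is $\pi$. The *loss gap* of a sampler is
$$\Delta=-\mathbb E\sum_{p=1}^P\sum_{i=1}^{N+1}\log\frac{q_{i,p}(X_{i-1}^{(p)}\mid X_i^{S_p})}{\rho_{i,p}(X_{i-1}^{(p)}\mid X_i^{(p)})}.$$
The expectation is over the forward chain, and there is no conditioning when $i=N+1$. Each ratio denotes the density of the part of $q_{i,p}$ that is absolutely continuous with respect to $\rho_{i,p}$.

Thus $\Delta$ is the sampler's negative evidence lower bound minus that of the baseline. A sampler that does at least as well as the baseline has $\Delta\le0$.

**Theorem 5.2 (Main theorem).** *For every $P$, $I\ge0$ and $\gamma\in(0,1]$ there is $\delta=\delta(P,I,\gamma)>0$ with the following property. Suppose every window has total correlation at most $I$, and $\pi(\mathcal C)\le\delta$. Then every local sampler satisfies*
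$$\Pr\big(\hat X_0\notin\mathcal C\big)\ \ge\ \delta\,e^{-(1+\gamma)\Delta_+}.$$

The conclusion holds even when $\mu(\mathcal C)=1$. The constant $\delta$ is uniform over data laws, rules, patch dimensions, noise schedules, networks and numbers of steps. In general it is extremely small, but two cases have explicit bounds.

**Proposition 5.3.** *Suppose every window has total correlation at most $I$, and let $\mathcal C$ be any rule.*

*(i) If $I=0$, as for all patchwise samplers, then $\Pr(\hat X_0\notin\mathcal C)\ge1-\pi(\mathcal C)-\sqrt{\Delta/2}$.*

*(ii) Suppose $\pi(A)>0$ and $\mu_{S_p}\ge\theta\,\pi(\cdot\mid A)_{S_p}$ for all $p$, where $\theta>0$. Then*
$$\Pr(\hat X_0\notin\mathcal C)\ge\big(\tfrac12\pi(A)-\pi(\mathcal C)\big)\,e^{-2(\Delta_++P(I+1))/\theta}.$$

The next result limits how far Theorem 5.2 can be improved.

**Proposition 5.4.** *(i) Suppose the forward noise is Gaussian, $N\ge1$, $\mathcal C\neq\emptyset$, and some patch lies in every window. For every $\Delta\ge0$, some local sampler with gap $\Delta$ has $\Pr(\hat X_0\notin\mathcal C)\le e^{-\Delta}$.*

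*(ii) Let $n$ be odd, and suppose $\mathbb Z_n$ has a subset of size at least $ne^{-I}$ with no nontrivial three-term progression. Then every valid constant in Theorem 5.2 satisfies $\delta(3,I,\gamma)<1/n$.*

By (i), the factor $1+\gamma$ cannot be replaced by a number below $1$. By (ii), Theorem 5.2 implies Roth's theorem. Behrend (1946) constructed progression-free sets of size $ne^{-O(\sqrt{\log n})}$, so (ii) also gives $\delta(3,I,\gamma)\le e^{-cI^2}$ for large $I$.

### 5.2. Consequence for DDPM

Take $\alpha_t=e^{-t}$, $\beta_t^2=1-e^{-2t}$ and times $0<t_0<\dots<t_N=T$. Put $h_i=t_i-t_{i-1}$, $h=\max_ih_i$, $a_i=e^{-h_i}$ and $b_i=1-a_i^2$. The DDPM sampler of Ho et al. (2020) starts from $\hat X_N\sim\mathcal N(0,\mathrm{Id})$ and iterates
$$\hat X_{i-1}=\frac{\hat X_i+b_i\,s_{t_i}(\hat X_i)}{a_i}+\sqrt{b_i}\,\xi_i ,$$
with independent standard Gaussians $\xi_i$. Up to a constant, its variational loss is the weighted DSM loss
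$$\mathcal L(s)=\sum_{i=1}^N\frac{b_i}{2a_i^2\beta_{t_i}^2}\,L_{t_i}(s_{t_i}).$$
Let $s^\circ$ be the best patchwise network. Define
$$\omega=(h+e^{-2T})\big(\mathbb E\|x_0\|^2+Pd/\beta_{t_0}^2\big),$$
which tends to zero as $h\to0$ and $T\to\infty$.

**Corollary 5.5.** *With $\mu$ the law of $x_{t_0}$, every local DDPM has $\Delta\le\mathcal L(s)-\mathcal L(s^\circ)+\omega$.*

*In Definition 3.1, suppose further that all $\zeta_p\ge0$, that $\zeta_1$ has no atoms, and that every window of $x_0$ has finite total correlation. Then there are $\eta,c,\bar t>0$, depending only on the data law, the windows and $\gamma\in(0,1]$, such that for $t_0\le\bar t$ and $\omega\le1$,*
$$\Pr\Big(\Big|\sum_{p\le K}\|\hat X_0^{(p)}\|-1\Big|>\eta\Big)\ \ge\ c\,\exp\Big(-(1+\gamma)\big(\mathcal L(s)-\mathcal L(s^\circ)\big)_+\Big).$$

The DSM minimizer has $\mathcal L(s_*)\le\mathcal L(s^\circ)$. Its samples therefore miss the norm rule by a fixed margin with a fixed probability, however fine the grid.

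**The role of the objective.** This failure can occur when the architecture is able to generate the rule. Take the two-patch model with $P=3$ and windows $\{1,3\},\{2,3\},\{3\}$. Use $s(x)=-x$ until the last step, so that $\hat X_1$ is standard Gaussian. In the last step, let both rule patches apply the same quantile map to one coordinate of patch 3, obtaining $\hat\zeta$ with the law of $\zeta$. Choose their means to be $\hat\zeta\mathbf u_1$ and $(1-\hat\zeta)\mathbf u_2$.

This DDPM reproduces the law of the rule patches up to noise of variance $b_1$. However, here $I=0$, so the DSM minimizer conforms with probability at most $\pi(\mathcal C)+\sqrt{\omega/2}$. This gives a precise form to the incompatibility between objective and rule that Han et al. proposed.

## 6. Mitigation with Wider Windows

**Proposition 6.1.** *In Definition 3.1, if $S_p\supseteq[K]$ for all $p\le K$, then every local network satisfies $\mathcal E\le KD/\beta^2$.*

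Once the windows cover the sum rule, reducing the excess loss to zero also reduces the rule error to zero.

**Limitations.** Our lower bounds do not cover networks with global receptive fields, such as the attention models in the experiments of Han et al. Theorem 5.2 gives no information when $\Delta=\infty$, which is the case for deterministic samplers under Gaussian noising. The samplers in Proposition 5.4 are not DDPMs, so better constants may hold for DDPMs. For even polynomials with $\sigma(0)\ne0$, we do not decide whether zero-error weights of (2) can be stationary. Theorem 4.2(i) shows that such weights denoise no better than the mean image.

## 7. Conclusion

The constant-error phenomenon of Han et al. extends to arbitrary local networks with overlapping windows. For the score it takes the form of a sharp trade-off with the denoising loss. For samples it holds for every sufficiently fine-grained rule, provided the windows have bounded total correlation. The violation probability can then tend to zero only if the loss gap diverges.

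## Appendix A. Proofs

### A.1. Proofs for the Score

For $p\le K$, write
$$y_p=\langle x_t^{(p)},\mathbf u_p\rangle=\alpha\zeta_p+\beta\epsilon_p,\qquad e_p=-\beta\langle s^{(p)},\mathbf u_p\rangle,\qquad \nu_p=e_p-\Pi_p\epsilon_p .$$
Since $\sum_py_p=\alpha+\beta Z$, we have
$$\beta^2\mathcal E=\mathbb E\Big(Z-\sum_pe_p\Big)^2,\qquad D=\sum_p\mathbb E\nu_p^2. \tag{3}$$
The orthogonal noise components and the remaining patches are independent of $(\zeta_j,\epsilon_j)_{j\le K}$. On functions of these variables, $\Pi_p$ is therefore conditioning on $(y_j)_{j\in S_p\cap[K]}$. In particular, $\Pi_p\epsilon_j=0$ for $j\notin S_p$.

**Proof of Theorem 4.1.** Since $e_p$ is a function of $x_t^{S_p}$,
$$\mathbb E\Big[\Big(Z-\sum_pe_p\Big)Z\Big]=K-\sum_p\mathbb E[e_p\Pi_pZ]=\Gamma-\sum_p\mathbb E[\nu_p\Pi_pZ]\ge\Gamma-\sqrt{BD}.$$
By (3) and Cauchy–Schwarz, the left side is at most $\sqrt{K\beta^2\mathcal E}$. This proves (1).

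(i) Put $\tilde y_p=y_p-\alpha/K$, so that $\sum_p\tilde y_p=\beta Z$. On each window, $\tilde y$ has the $k\times k$ covariance matrix
$$\Sigma=(\alpha^2\tau+\beta^2)\mathrm{Id}-(\alpha^2\tau/K)\mathbf 1\mathbf 1^\top .$$
Its inverse has the form $a\,\mathrm{Id}+b\mathbf 1\mathbf 1^\top$, where
$$\beta^2(a+bk)=\theta:=\frac{\beta^2}{\beta^2+\alpha^2\tau(1-k/K)}.$$
Gaussian conditioning gives $(\Pi_p\epsilon_j)_{j\in S_p}=\beta\Sigma^{-1}\tilde y_{S_p}$. Each patch lies in $k$ windows, so
$$\sum_p\Pi_p\epsilon_p=\theta Z,\qquad\sum_p\Pi_pZ=k\theta Z .$$
Hence $\Gamma=K(1-\theta)$ and $B=Kk\theta$. Choose $\nu_p=\sqrt{D/B}\;\Pi_pZ$. The excess loss is then $D$, and $Z-\sum_pe_p=(\Gamma-\sqrt{BD})Z/K$. This gives equality.

(ii) Fix $p$. Let $S=S_p\cap[K]$, $\lambda=\beta/\alpha$ and $Y=\zeta_S+\lambda\epsilon_S$, and let $f$ be the density of $\zeta_S$. Given $\epsilon_S$, the density of $Y$ is $f(\cdot-\lambda\epsilon_S)$. For $j\in S$, a bounded odd function $\chi$, and any $|g|\le1$, the identity $\mathbb E\chi(\epsilon_j)=0$ gives
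$$|\mathbb E[\chi(\epsilon_j)g(Y)]|\le\|\chi\|_\infty\,\mathbb E\|f(\cdot-\lambda\epsilon_S)-f\|_{L^1}.$$
The right side tends to zero, by continuity of translation in $L^1$ and dominated convergence. Thus $\Pi_p\chi(\epsilon_j)\to0$ in $L^1$, and also in $L^2$ because it is bounded.

Truncations $\chi(\epsilon_j)$ approximate $\epsilon_j$ in $L^2$, and $\Pi_p$ is a contraction. Hence $\Pi_p\epsilon_j\to0$ in $L^2$. It follows that $\Gamma\to K$ and $B\to0$, and (1) gives the lower bound. For $s_*$ we have $e_p=\Pi_p\epsilon_p\to0$, so (3) gives $\beta^2\mathcal E\to K$. ∎

**Proof of Theorem 4.2.** Put $f_p=y_p/\beta-e_p$, so that $\beta\psi=f_1+f_2$. For $s_*$ this function is $f_p^*=(\alpha/\beta)\Pi_p\zeta_p$, and for $\bar s$ it is $\mathbb Ef_p^*$. Therefore
$$D=\sum_p\mathbb E(f_p-f_p^*)^2,\qquad D_0=\sum_p\operatorname{Var}f_p^*\le2v .$$

(i) Given $\zeta$, the variables $f_1$ and $f_2$ are independent. So
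$$\beta^2\mathcal E\ge\sum_p\mathbb E\operatorname{Var}(f_p\mid\zeta).$$
Let $\bar f_p(z)=\mathbb E[f_p\mid\zeta=z]$. Let $\Lambda$ be the likelihood ratio of $x_t^{(p)}$ under $\zeta=z'$ against $\zeta=z$. Under $\zeta=z$, it has mean $1$ and variance $e^{\alpha^2(z-z')^2/\beta^2}-1$. Hence
$$(\bar f_p(z')-\bar f_p(z))^2=\operatorname{Cov}(f_p,\Lambda\mid\zeta=z)^2\le(e^{\alpha^2/\beta^2}-1)\operatorname{Var}(f_p\mid\zeta=z).$$
Average over independent copies $z,z'$ of $\zeta$ and use the law of total variance. This gives $\operatorname{Var}f_p\le e^{\alpha^2/\beta^2}\,\mathbb E\operatorname{Var}(f_p\mid\zeta)$. Finally, the triangle inequality gives $(\sum_p\operatorname{Var}f_p)^{1/2}\ge\sqrt{D_0}-\sqrt D$. Together these prove (i).

(ii) For fixed $\vartheta$, the loss is a convex quadratic in $(W_p,A_p,b_p)$, so a stationary point minimizes it over these parameters. The minimization splits over orthogonal output directions. Thus $e_p$ predicts $\epsilon_p$ at least as well as the best affine function of $y_p$:
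$$\mathbb E(e_p-\epsilon_p)^2\le v/(1+v).$$
In particular $D\le2$. For $\bar s$ the same error equals $v$, so $D_0-D\ge2v^2/(1+v)$. Consequently
$$\sqrt{D_0}-\sqrt D\ge\frac{D_0-D}{2\sqrt{D_0}}\ge\frac{v^2}{(1+v)\sqrt{2v}},$$
and (i) applies.

(iii) Rounding $y_p/\alpha$ to the nearest possible value recovers $\zeta_p$ unless $|\epsilon_p|\ge\alpha g/(2\beta)$, and its error is always at most $1$. Hence $\mathbb E(\Pi_p\zeta_p-\zeta_p)^2\le2e^{-\alpha^2g^2/(8\beta^2)}$. For $s_*$ we have $\psi-\alpha/\beta^2=\alpha\beta^{-2}\sum_p(\Pi_p\zeta_p-\zeta_p)$, and the claim follows. ∎

**Proof of Theorem 4.3.** Put $a_{r,p}=\langle\mathbf w_r^{(p)},\mathbf u_p\rangle$. Then
$$\psi=\sum_{p\le2}\sum_{r\le m}a_{r,p}\,\sigma\big(\langle\mathbf w_r^{(p)},x_t^{(p)}\rangle\big).$$

(i) Embed these $2m$ weight vectors in $(\mathbb R^d)^P$. Let $X$ be the projection of $x_t$ onto their span, which has dimension $n\le2m$. Then $\psi$ is a homogeneous function of $X$ of degree $\kappa$. Write $X=z+\beta\xi$, where $\|z\|\le\alpha$ and $\xi\sim\mathcal N(0,\mathrm{Id}_n)$ is independent of $z$.

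Given $z$, the law of $\lambda X$ is $\mathcal N(\lambda z,\lambda^2\beta^2\mathrm{Id}_n)$. The derivative of its log-density at $\lambda=1$, evaluated at $X$, is
$$U=\|\xi\|^2-n+\langle\xi,z\rangle/\beta .$$
We have $\mathbb EU=0$ and $\mathbb EU^2\le4m+\alpha^2/\beta^2$. Differentiating $\mathbb E\psi(\lambda X)=\lambda^\kappa\mathbb E\psi(X)$ gives $\mathbb E[\psi U]=\kappa\mathbb E\psi$. Polynomial growth of $\psi$ justifies differentiating under the integral. Hence
$$\mathbb E\big[(\psi-\alpha/\beta^2)(U-\kappa)\big]=\kappa\alpha/\beta^2,$$
and Cauchy–Schwarz gives the bound.

(ii) Write $\sigma(z)=\sum_jc_jz^j$. In each rule patch, choose an orthonormal basis that starts with $\mathbf u_p$ and whose first $n=\min(d,m+1)$ vectors span a space containing the weights. Then $\psi-\alpha/\beta^2$ is a polynomial of degree at most $\deg\sigma$ in $2n$ coordinates.

The law of these coordinates has a positive density and all moments. It depends only on $n,\alpha,\beta$ and the law of $\zeta$. By equivalence of norms in finite dimension, every coefficient of the polynomial is at most $C\sqrt{\mathcal E}$ in absolute value. Taking the largest $C$ over $n\le m+1$ makes it independent of $d$.

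The constant coefficient is $c_0\sum_{r,p}a_{r,p}-\alpha/\beta^2$. If $c_0=0$, this proves the claim. If $c_j\neq0$ for some odd $j$, consider the coefficient of $y_p^j$. It equals $c_j\sum_ra_{r,p}^{j+1}$, and the powers are even. So $|a_{r,p}|\le(C\sqrt{\mathcal E}/|c_j|)^{1/(j+1)}$, and
$$\alpha/\beta^2\le C\sqrt{\mathcal E}+2m|c_0|\big(C\sqrt{\mathcal E}/|c_j|\big)^{1/(j+1)}.$$
This bounds $\mathcal E$ away from zero.

Finally, let $\sigma$ be even with $c_0\ne0$. Start from the multiset $A=\{1\}$. For $j=2,4,\dots,\deg\sigma$ in turn, replace $A$ by two copies of $A$ and one copy of $-2^{1/(j+1)}A$. For odd $k$, this multiplies the $k$th power sum by $2-2^{k/(j+1)}$, which vanishes exactly when $k=j+1$.

After rescaling, the resulting numbers $a_r$ satisfy $c_0\sum_ra_r=\alpha/\beta^2$ and $\sum_ra_r^{j+1}=0$ for all these $j$. Set $\mathbf w_r^{(1)}=a_r\mathbf u_1$ and all other weights to zero. Then $\psi\equiv\alpha/\beta^2$. ∎

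**Proof of Proposition 6.1.** Here $\sum_p\Pi_p\epsilon_p=\mathbb E[Z\mid y_1,\dots,y_K]=Z$. By (3), $\beta^2\mathcal E=\mathbb E(\sum_p\nu_p)^2\le KD$. ∎

### A.2. A Transfer Lemma

Call a subset of a product space an *$S$-event* if membership depends only on the coordinates in $S$.

**Lemma A.1 (Hypergraph removal; Tao, 2006, Theorem 1.13).** *For every $P$ and $\eta>0$ there is $\delta_1>0$ with the following property. Let $\mathsf R$ be uniform on a product of $P$ finite nonempty sets. Let $G_p$ be $S_p$-events, $p\in[P]$, with $\mathsf R(\bigcap_pG_p)\le\delta_1$. Then there are $S_p$-events $G_p'$ with $\bigcap_pG_p'=\emptyset$ and $\mathsf R(G_p\setminus G_p')\le\eta$ for all $p$.*

Tao states this for distinct index sets of equal size. To reduce to that case, add to each $S_p$ its own $P+1-|S_p|$ new coordinates, each ranging over a one-point set.

**Lemma A.2.** *For every $P$, $I\ge0$ and $a>0$ there is $\delta_1>0$ with the following property. Let $\mathsf F$ be a law on a product of $P$ standard Borel spaces, and let $\mathsf R$ be the product of its marginals. Suppose $\mathrm{KL}(\mathsf F_{S_p}\|\mathsf R_{S_p})\le I$ for all $p$. If measurable $S_p$-events $G_p$ satisfy $\mathsf F(\bigcap_pG_p)\ge a$, then $\mathsf R(\bigcap_pG_p)\ge\delta_1$.*

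**Proof.** For $\varphi\ge0$ depending only on the coordinates in $S_p$, the Donsker–Varadhan inequality gives
$$\mathbb E_{\mathsf F}\varphi\le I+\log\mathbb E_{\mathsf R}e^\varphi. \tag{4}$$
Choose $\eta\in(0,1)$ with $P(I+1)/\log(1/\eta)<a/2$, and take $\delta_1$ from Lemma A.1.

*Finite case.* Suppose the spaces are finite and $\mathsf R$ is uniform. We show that $\mathsf R(\bigcap_pG_p)\le\delta_1$ implies $\mathsf F(\bigcap_pG_p)<a/2$. Take $G_p'$ from Lemma A.1. Applying (4) to $\varphi=\log(1/\eta)\mathbf 1_{G_p\setminus G_p'}$ gives
$$\mathsf F(G_p\setminus G_p')\le\frac{I+\log2}{\log(1/\eta)}.$$
Since $\bigcap_pG_p'$ is empty, $\bigcap_pG_p\subseteq\bigcup_p(G_p\setminus G_p')$. A union bound finishes this case.

*General case.* Write the $p$th marginal as the law of $T_p(U_p)$, with $U_p$ uniform on $[0,1]$ and $T_p$ measurable. Given a point $(w_p)$, draw each $U_p$ independently from its conditional law given $T_p(U_p)=w_p$. Under both $\mathsf F$ and $\mathsf R$, we have $T_p(U_p)=w_p$ almost surely.

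This kernel sends $\mathsf R$ to Lebesgue measure and $\mathsf F$ to a law with uniform marginals. It does not increase the window divergences. Replacing each $G_p$ by its preimage, we may therefore assume that $\mathsf R$ is Lebesgue measure on $[0,1]^P$.

Fix $0<\theta<a/(2P)$. Approximate each $G_p$, within $\theta$ in the measure $\mathsf F+\mathsf R$, by an $S_p$-event $\tilde G_p$ that is a union of dyadic cubes of one common side length. Then $\mathsf F(\bigcap_p\tilde G_p)\ge a/2$. Passing to dyadic cells does not increase the divergences, so the finite case gives $\mathsf R(\bigcap_p\tilde G_p)>\delta_1$. Thus $\mathsf R(\bigcap_pG_p)\ge\delta_1-P\theta$. Let $\theta\to0$. ∎

### A.3. Proofs for the Samples

**Proof of Theorem 5.2.** Regard a trajectory as a point in a product of $P$ spaces, where the $p$th coordinate is the entire history of patch $p$. Let $\mathsf F$, $\mathsf R$ and $\mathsf Q$ be the trajectory laws of the forward chain, the baseline and the sampler.

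The law $\mathsf R$ is the product of the marginals of $\mathsf F$. It is also the law of the forward chain started from $\pi$. Since the forward kernels act on patches separately,
$$\mathrm{KL}(\mathsf F_{S_p}\|\mathsf R_{S_p})=\mathrm{KL}(\mu_{S_p}\|\pi_{S_p})\le I.$$

*Step 1: a pointwise bound.* Choose finite, jointly measurable versions $g_{i,p}$ of the ratios in Definition 5.1. Put $\ell_p=-\sum_i\log g_{i,p}$. This depends only on the histories of the patches in $S_p$. Multiplying the kernel inequalities $q_{i,p}\ge g_{i,p}\rho_{i,p}$ gives
$$\mathsf Q\ \ge\ e^{-\sum_p\ell_p}\,\mathsf R\quad\text{as measures.} \tag{5}$$

*Step 2: the local losses are bounded on average.* Apply (5) to the sampler that uses $q$ on patch $p$ and $\rho$ on all other patches. Taking total mass gives $\mathbb E_{\mathsf R}e^{-\ell_p}\le1$. Since $e^{(-\ell_p)_+}\le1+e^{-\ell_p}$, inequality (4) gives
$$\mathbb E_{\mathsf F}(-\ell_p)_+\le I+\log2 .$$
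In particular, $\Delta=\sum_p\mathbb E_{\mathsf F}\ell_p$ is well defined in $(-\infty,\infty]$. We may assume it is finite. Then
$$\sum_p\mathbb E_{\mathsf F}(\ell_p)_+\le M:=\Delta_++P(I+1). \tag{6}$$

*Step 3: one budget for each window.* By Markov's inequality, the event $\sum_p(\ell_p)_+\le(1+\gamma/2)M$ has $\mathsf F$-probability at least $\gamma/3$. On this event, round each $(\ell_p)_+$ up to a multiple of $\gamma M/(2P)$. The rounded values sum to at most $(1+\gamma)M$. Each takes at most $3P/\gamma+2\le5P/\gamma$ values.

By pigeonhole, there are deterministic numbers $\lambda_p$ with $\sum_p\lambda_p\le(1+\gamma)M$ such that the $S_p$-events $G_p=\{\ell_p\le\lambda_p\}$ satisfy
$$\mathsf F\Big(\bigcap_pG_p\Big)\ge a:=\frac\gamma3\Big(\frac{\gamma}{5P}\Big)^P .$$
The number $a$ does not depend on $\Delta$.

*Step 4: transfer to shuffled images.* Lemma A.2 gives $\mathsf R(\bigcap_pG_p)\ge\delta_1$, where $\delta_1$ depends only on $P,I,\gamma$. Under $\mathsf R$, the image $X_0$ has law $\pi$. Restricting (5) to $\bigcap_pG_p\cap\{X_0\notin\mathcal C\}$ gives
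$$\Pr(\hat X_0\notin\mathcal C)\ge e^{-(1+\gamma)M}\big(\delta_1-\pi(\mathcal C)\big).$$
The theorem follows with $\delta=\frac12\delta_1e^{-2P(I+1)}$. ∎

**Proof of Proposition 5.3.** We may assume $\Delta<\infty$.

(i) Here $\mathsf F_{S_p}=\mathsf R_{S_p}$, so $\Delta=\mathbb E_{\mathsf R}\sum_p\ell_p$. By (5), $\mathrm{KL}(\mathsf R\|\mathsf Q)\le\Delta$. Apply Pinsker's inequality.

(ii) Let $\mathsf R'=\mathsf R(\cdot\mid X_0\in A)$, which is the forward chain started from $\pi(\cdot\mid A)$. The hypothesis gives $\theta\mathsf R'_{S_p}\le\mathsf F_{S_p}$. By (6), $\mathbb E_{\mathsf R'}\sum_p(\ell_p)_+\le M/\theta$. Markov's inequality then gives $\mathsf R(\sum_p\ell_p\le2M/\theta)\ge\pi(A)/2$. Conclude as in Step 4. ∎

**Proof of Proposition 5.4.** (i) Say patch 1 lies in every window, and fix $z\in\mathcal C$. Modify the baseline in three ways.

- Initialize patch 1 at $0$ with probability $1-e^{-\Delta}$, and from $\rho_{N+1,1}$ otherwise.
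- If patch 1 equals $0$ at a step $i\ge2$, it stays at $0$.
- If patch 1 equals $0$ at step $i=1$, each patch $p$ outputs $z^{(p)}$.

The forward chain almost surely has $X_i^{(1)}\neq0$ for all $i\ge1$. Along it, $g_{N+1,1}=e^{-\Delta}$ and all other ratios equal $1$. So the gap is $\Delta$, and the output is $z$ with probability at least $1-e^{-\Delta}$.

(ii) We use the construction of Ruzsa and Szemerédi. Let $A\subseteq\mathbb Z_n$ be the progression-free set. Identify $\mathbb Z_n$ and an extra symbol $\star$ with distinct points of $\mathbb R$. Let $\mu$ be uniform on
$$\mathcal C=\{(x,x+a,x+2a):x\in\mathbb Z_n,\ a\in A\},$$
with windows $\{1,2\},\{2,3\},\{3,1\}$. Each patch is uniform on $\mathbb Z_n$, and each window is uniform on $n|A|$ pairs. So each window has total correlation $\log(n/|A|)\le I$, and $\pi(\mathcal C)=|A|/n^2\le1/n$.

Suppose all three windows of a triple lie in their supports. Then $x_2-x_1=a$, $x_3-x_2=b$ and $x_3-x_1=2c$ for some $a,b,c\in A$. Thus $a+b=2c$, which forces $a=b=c$. So the triple lies in $\mathcal C$.

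Take $N=4$ with identity forward kernels, and fix $z\in\mathcal C$. The sampler starts from $\pi$. In each of its first three steps, a patch keeps its value if its window lies in the support, and becomes $\star$ otherwise. In the last step, a patch $p$ equal to $\star$ becomes $z^{(p)}$, and other patches are kept.

A starting triple in $\mathcal C$ is never changed. Any other triple becomes $(\star,\star,\star)$ within three steps, and then becomes $z$. So the output always lies in $\mathcal C$. Along forward trajectories the kernels agree with the baseline, so $\Delta=0$. Theorem 5.2 therefore requires $\delta<\pi(\mathcal C)\le1/n$. ∎

**Proof of Corollary 5.5.** The forward chain is $X_0\sim\mu$ and $X_i=a_iX_{i-1}+\sqrt{b_i}\,\xi_i'$, with independent standard Gaussians $\xi_i'$. Let $p_{t_i}$ be the density of $X_i$. Tweedie's formula gives
$$\mathbb E[X_{i-1}\mid X_i]=\frac{X_i+b_i\nabla\log p_{t_i}(X_i)}{a_i},\qquad\mathbb E[\boldsymbol\epsilon\mid x_t]=-\beta_t\nabla\log p_t(x_t).$$
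Hence both $\Delta(s)$ and $\mathcal L(s)$ equal $\sum_i\frac{b_i}{2a_i^2}\mathbb E\|s_{t_i}-\nabla\log p_{t_i}\|^2$, up to constants independent of $s$. It suffices for the first claim to show $\Delta(s^\circ)\le\omega$.

Let $H_p(t)$ be the KL divergence of $x_t^{(p)}$ from the standard Gaussian. Let $J_p(t)=\mathbb E\|s_t^{\circ(p)}+x_t^{(p)}\|^2$ be its relative Fisher information. We use three standard facts about the Ornstein–Uhlenbeck flow:

- $H_p'=-J_p$ (de Bruijn's identity);
- $J_p$ is nonincreasing;
- $H_p\le J_p/2$ (the Gaussian log-Sobolev inequality).

The network $s(x)=-x$ generates the stationary, reversible Gaussian chain, so its gap is $\sum_pH_p(t_0)$. This network is patchwise, and $s^\circ$ is the orthogonal projection of the score onto patchwise networks. Therefore
$$\Delta(s^\circ)=\sum_p\Big[H_p(t_0)-\sum_i\frac{b_i}{2a_i^2}J_p(t_i)\Big].$$
We have $b_i/(2a_i^2)=(e^{2h_i}-1)/2\ge h_i$. The three facts give $H_p(t_0)\le J_p(T)/2+\sum_ih_iJ_p(t_{i-1})$. Telescoping yields
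$$\Delta(s^\circ)\le\sum_p\big[J_p(T)/2+hJ_p(t_0)\big].$$
For $t\ge t_0$, Jensen's inequality gives
$$J_p(t)\le\mathbb E\|x_t^{(p)}-\boldsymbol\epsilon^{(p)}/\beta_t\|^2=\alpha_t^2\mathbb E\|x_0^{(p)}\|^2+\frac{d\alpha_t^4}{\beta_t^2}\le e^{-2t}\Big(\mathbb E\|x_0^{(p)}\|^2+\frac d{\beta_{t_0}^2}\Big).$$
Thus $\Delta(s^\circ)\le\omega$.

For the second claim, let $I$ bound the total correlations of the windows of $x_0$. By data processing, it also bounds those of $x_{t_0}$. Let $\delta=\delta(P,I,\gamma)$, let $\pi_t$ be the shuffled law of $x_t$, and consider the closed set
$$\mathcal C_\eta=\Big\{x:\Big|\sum_{p\le K}\|x^{(p)}\|-1\Big|\le\eta\Big\}.$$
Under $\pi_0$ the norms are independent and the first has no atoms, so their sum has no atoms. Choose $\eta>0$ with $\pi_0(\mathcal C_\eta)<\delta$. As $t\to0$, $\pi_t$ converges weakly to $\pi_0$. The portmanteau theorem gives $\bar t>0$ such that $\pi_t(\mathcal C_\eta)\le\delta$ for all $t\le\bar t$. Theorem 5.2 and $\omega\le1$ now give the claim with $c=\delta e^{-2}$. ∎
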